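# Bayes Factors for the Number of Components in a Location–Scale Mixture — why the normal and the $t$ are exceptional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephens (2000) found that the posterior distribution of the number of components in a mixture is sensitive both to the form of the components and to the prior. We determine this dependence, to leading order in the sample size $n$, for correctly specified univariate location–scale mixtures. The kernel is assumed to be positive and analytic in its parameters, and to satisfy a tail bound and a linear independence condition. The weights have a Dirichlet$(\gamma)$ prior. The other parameters have a fixed proper prior with a positive continuous density and logarithmic moments.

At every true mixture, the Bayes factor for $s$ surplus components is then $n^{-\min\{\gamma s,\,e(s)\}/2+o(1)}$, where $e$ is one of three explicit functions. For Student's $t$ and its skewed form, Pearson's type IV, $e(s)\sim\sqrt{8s}$. For the normal, $e(s)\sim\sqrt{6s}$. For every other such kernel, $e(s)=s$. The surplus components are emptied if $\gamma<e(s)/s$, and are not emptied if $\gamma>e(s)/s$. In the second case, apart from explicit ties, we also find the exact exponent with which they approach the truth. For multivariate normal and $t$ mixtures we prove that the exponent of the Bayes factor is again sublinear in $s$, but do not determine it.

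**Keywords:** Bayes factor, Learning coefficient, Mixture model, Model choice, Oscillatory integral, Pearson system, Student's $t$ distribution

## 1 Introduction

To fit a mixture with an unknown number of components $k$, one must choose a family for the components and a prior for their parameters. The samplers of Richardson and Green (1997) and Stephens (2000) made it practical to explore these choices. Stephens fitted both normal and $t$ components to the same data, and reported that the posterior distribution of $k$ changed substantially with the family and with the prior. We ask what law governs this dependence in the most favourable setting, where the data do arise from a mixture of $k_0$ members of the chosen family.

The posterior is then known to concentrate on $k_0$ under suitable conditions (Nobile, 1994; Guha *et al.*, 2021), and Chambaz and Rousseau (2008) give error bounds. The strength of the evidence against $k_0+s$ components is measured by a power of $n$, the learning coefficient of Watanabe (2009). Rousseau and Mengersen (2011) analysed families which are strongly identifiable in the sense of Chen (1995). For components with two parameters, they showed that a Dirichlet prior with $\gamma<1$ empties the surplus components, however many there are. Each surplus component then costs the same power of $n$.

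Much less is known without strong identifiability. Aoyagi (2010) studied learning coefficients for normal mixtures with known variances, and Kurumadani (2024) gives local formulae at non-singular points. For unknown variances, Drton and Plummer (2017) work with an upper bound. Ho and Nguyen (2016b) relate worst-case estimation rates for such mixtures to a system of polynomial equations. The $t$ family has been regarded as a regular case: Ho and Nguyen (2016a) verify a form of second-order identifiability for it when the degrees of freedom are odd. That form, however, examines second derivatives in one direction at a time.

In this paper we treat a general class of univariate location–scale kernels. Within it, strong identifiability fails exactly for the normal and for Pearson's type IV, whose symmetric members are the $t$ distributions. The two families used by Stephens are thus the only symmetric exceptions. We find the exact exponent of the Bayes factor in every case (Theorem 3.2), and describe what the posterior does with the surplus components (Theorem 3.3). In the exceptional families a large number of components can share the work of imitating one, so that the cost of $s$ surplus components grows only as $\sqrt s$. As a result, no fixed value of $\gamma$ empties every overfitted normal or $t$ mixture.

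The main difficulty is to bound the prior probability of a small neighbourhood of the true density. We avoid resolving the singularities of the model. Instead we use Esseen's (1966) Fourier bound, which reduces the question to moments of an oscillatory integral over the parameters of a single component. The treatment of these moments is modelled on that of the singular integral in Tarry's problem (Arkhipov *et al.*, 2004). Two further steps make the bound sharp. The true component is itself randomised, using the affine symmetry of the family, and a two-point estimate deals with weights of different sizes.

Section 2 describes the model and Section 3 states the results. Section 4 applies them to $t$, normal and logistic components. Section 5 discusses priors and higher dimensions, and the longer proofs are in Section 6.

## 2 Mixtures with a location–scale kernel

### 2.1 Notation and conditions on the kernel

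Let $f$ be a density on the real line. For $\phi=(\mu,\sigma)\in\Phi=\mathbb R\times(0,\infty)$ put $f_\phi(x)=\sigma^{-1}f\{(x-\mu)/\sigma\}$. A mixture with $k$ components has parameter $\theta=(\boldsymbol\pi,\boldsymbol\phi)$ and density

$$p_\theta=\pi_1f_{\phi_1}+\cdots+\pi_kf_{\phi_k}.\tag{1}$$

The data $x^n=x_1,\dots,x_n$ are independent draws from $p_0=\sum_{a=1}^{k_0}\pi^0_af_{\phi^0_a}$, where the $\pi_a^0$ are positive and the $\phi_a^0$ are distinct.

Write $\mathcal D_\phi$ for the real linear span of $f_\phi$ and its derivatives of all orders with respect to $\phi$. We assume the following.

**(K1)** $f$ is smooth, and $0<f(x)\le C(1+|x|)^{-1-\eta}$ for some $\eta>0$.

**(K2)** The map $\phi\mapsto f_\phi$ is real analytic near $(0,1)$, with values in $\mathcal H=L^2(dx/f)$.

**(K3)** The spaces $\mathcal D_\phi$ at any finite number of distinct points are linearly independent.

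These conditions are checked for three families in Section 4.

### 2.2 Hierarchical model

Given $k$, the weights have the symmetric Dirichlet distribution with parameter $\gamma>0$. Independently of the weights, $\phi_1,\dots,\phi_k$ are the first $k$ terms of an exchangeable sequence, so that random hyperparameters are allowed. We assume:

**(P)** The law of this sequence does not depend on $n$ or on the data. Each $(\phi_1,\dots,\phi_j)$ has a positive continuous density, and $\log(|\mu_1|+\sigma_1+1/\sigma_1)$ has moments of all orders.

Write $\Pi$ for the resulting prior given $k$, and put

$$Z_k=\int\Lambda(\theta)\,d\Pi(\theta),\qquad \Lambda(\theta)=\prod_{j=1}^n\frac{p_\theta(x_j)}{p_0(x_j)}.\tag{2}$$

If $k$ has prior $p(k)$, its posterior is proportional to $p(k)Z_k$. A statement $Y_n=n^{-\rho+o_P(1)}$ means that $\log Y_n/\log n\to-\rho$ in probability.

## 3 The posterior distribution of $k$

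### 3.1 The exceptional kernels

Pearson's type IV density is

$$f(x)\propto(1+x^2)^{-(\nu+1)/2}\exp(b\arctan x)\qquad(\nu>0,\ b\in\mathbb R).\tag{3}$$

For $b=0$ this is a rescaled $t$ density on $\nu$ degrees of freedom. We say that a kernel is of *Student type* if it has the form (3), up to location and scale. A kernel which is neither normal nor of Student type is called *regular*.

**Proposition 3.1.** *Assume (K1) and (K2). The function $f_\phi$ and its five parameter derivatives of first and second order are linearly independent if and only if the kernel is regular. The function $f_\phi$ and its two first derivatives are always linearly independent.*

*Proof.* It suffices to take $\phi=(0,1)$, where the five derivatives are $-f'$, $-(xf)'$, $f''$, $(xf)''$ and $(x^2f)''$. They integrate to zero, so $f$ itself cannot appear in a linear relation. A relation therefore reads $(qf)'-lf=c$, where $q$ and $l$ are polynomials of degrees at most two and one.

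Multiply by $\psi(x/R)/R$, for a smooth compactly supported density $\psi$, and integrate by parts. Letting $R\to\infty$ gives $c=0$ by dominated convergence. If $q=0$ it follows that $l=0$.

Otherwise $f'/f=(l-q')/q$, which is the equation of Pearson (1895). Since $f$ is smooth and positive, the right side has no real pole. If $q$ had a real zero, then $f'/f$ would be constant, which is impossible for a density. So either $q$ is constant and $f$ is normal, or $q$ has two non-real zeros and $f$ is of Student type.

Conversely, the standard normal kernel satisfies

$$\partial_\mu^2f_\phi=2\,\partial f_\phi/\partial(\sigma^2).\tag{4}$$

The kernel (3) satisfies $\{(1+x^2)f\}'=\{b+(1-\nu)x\}f$, which gives

$$\sigma(\partial_\mu^2+\partial_\sigma^2)f_\phi+b\,\partial_\mu f_\phi+(1-\nu)\,\partial_\sigma f_\phi=0.\tag{5}$$

□

Equation (5) is familiar in other contexts. It says that the Cauchy density is harmonic in $\mu+i\sigma$ (McCullagh, 1996). More generally, (3) is a hitting distribution of hyperbolic Brownian motion with drift (Baldi *et al.*, 2001).

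### 3.2 Bayes factors

With minima taken over integers $J$, define

$$e(s)=\begin{cases}s&\text{for a regular kernel,}\\[4pt] \displaystyle\min_{J\ge2}\ \frac{2s+(J-1)(J-2)}{J}&\text{for a kernel of Student type,}\\[10pt] \displaystyle\min_{J\ge3}\ \frac{6s+(J-2)(J-3)}{2J}&\text{for the normal kernel.}\end{cases}\tag{6}$$

Each of these functions is concave on $[0,\infty)$ and equals $s$ on $[0,1]$. The last two are asymptotic to $\sqrt{8s}$ and $\sqrt{6s}$.

Passing from $J$ to $J+1$ increases the expression in (6) exactly when $J(J+1)$ exceeds $2(s+1)$ in the Student case, or $6(s+1)$ in the normal case. The minimiser is unique unless equality holds for some $J$. For $s\ge1$, every minimiser satisfies $J\le s+1$ in the Student case and $J\le2s+2$ in the normal case. For a regular kernel we regard $J=2$ as the unique minimiser.

**Theorem 3.2.** *Assume (K1)–(K3) and (P). For every true mixture, every $\gamma>0$ and every fixed integer $s\ge0$,*

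$$Z_{k_0+s}=n^{-(3k_0-1)/2-\rho(s)+o_P(1)},\qquad \rho(s)=\tfrac12\min\{\gamma s,\ e(s)\}.\tag{7}$$

*In particular, the Bayes factor for $k_0+s$ against $k_0$ components is $n^{-\rho(s)+o_P(1)}$. If $p(k)$ has finite support containing $k_0$ and $k_0+s$, then also $\Pr(k=k_0+s\mid x^n)=n^{-\rho(s)+o_P(1)}$.*

*Proof.* See Section 6. □

For regular kernels this is in essence contained in the analysis of Rousseau and Mengersen (2011). We include that case to complete the classification.

### 3.3 What happens to the surplus components

Measure the distance between two components by $|\mu-\mu'|+|\sigma-\sigma'|$. For the normal kernel use $|\mu-\mu'|+|\sigma-\sigma'|^{1/2}$ instead. Let $\Delta(\theta)$ be the largest distance from a fitted component to its nearest true component.

**Theorem 3.3.** *Assume (K1)–(K3) and (P), and fix $s\ge1$ and $\tau>0$. Given $k=k_0+s$, the posterior probability of each event below tends to one in probability.*

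*(a) If $\gamma<e(s)/s$, the $s$ smallest weights lie between $n^{-1/2-\tau}$ and $n^{-1/2+\tau}$.*

*(b) If $\gamma>e(s)/s$, every weight exceeds $n^{-\tau}$. If also $e(s)<s$, then $s+1$ of the fitted components have the same nearest true component.*

*(c) If $\gamma>e(s)/s$ and the minimiser $J$ in (6) is unique, then*

$$n^{-1/(2J)-\tau}\le\Delta(\theta)\le n^{-1/(2J)+\tau}.$$

*Proof.* See Section 6. □

*Remark 3.4.* The Student case of (6) has a simple informal reading. Put $\epsilon=n^{-1/2}$, and let $s+1$ components lie within distance $r$ of a true one, at complex displacements $z_i$. By (5), the density responds at leading order only to the complex moments $\sum\pi_iz_i^j$. Unlike a variance, these can cancel. The $j$th moment falls below $\epsilon$ with probability about $\min(1,\epsilon/r^j)^2$, and confining the components has probability about $r^{2(s+1)}$. The product is largest at $r=\epsilon^{1/J}$. Most of the proof goes into showing that no other arrangement of positions and weights does better.

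## 4 Examples

### Prior distributions

Richardson and Green (1997) and Stephens (2000) take $\mu_i\sim\mathcal N(\xi,\kappa^{-1})$, $\sigma_i^{-2}\mid\beta\sim\Gamma(\alpha,\beta)$ and $\beta\sim\Gamma(g,h)$, with $\gamma=1$. Integrating out $\beta$ gives $j$ of the precisions a joint density proportional to

$$\prod_i(\sigma_i^{-2})^{\alpha-1}\Big(h+\sum_i\sigma_i^{-2}\Big)^{-j\alpha-g}.$$

Condition (P) therefore holds whenever $\xi,\kappa,\alpha,g,h$ are fixed in advance. For $\gamma=1$ we have $\rho(s)=e(s)/2$, and Table 1 gives some values of $e(s)$.

| $s=$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|
| Regular | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 50 |
| Student type | 1 | 2 | 8/3 | 10/3 | 4 | 32/5 | 10 | 86/5 |
| minimising $J$ | 2 | 2, 3 | 3 | 3 | 3, 4 | 5 | 6, 7 | 10 |
| Normal | 1 | 7/4 | 12/5 | 3 | 7/2 | 45/8 | 96/11 | 15 |
| minimising $J$ | 3, 4 | 4 | 5 | 5, 6 | 6 | 8 | 11 | 17, 18 |

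Table 1: Values of $e(s)$ for the three classes of kernel.

### 4.1 Example 1: $t$ components

With $z=\mu+i\sigma$ and $\omega=(\nu+1+ib)/2$, the kernel (3) gives

$$f_\phi(x)=c\,\sigma^\nu(x-z)^{-\omega}(x-\bar z)^{-\bar\omega}.\tag{8}$$

Condition (K1) is clear. For complex $(\mu,\sigma)$ near $(0,1)$ we have $|f_\phi|\le Cf$, which gives (K2).

A non-zero element of $\mathcal D_\phi$ has the form $f_\phi Q$. Here $Q$ is a real rational function, bounded at infinity, with no poles except possibly $z$ and $\bar z$. So $Q$ is constant or has a pole at $z$, and in both cases $f_\phi Q$ is unbounded at $z$. Continuing a linear relation analytically towards $z$, along a path which avoids the other singularities, proves (K3).

The exponents do not depend on $\nu$. For example, with uniform weights and three surplus $t_4$ components, the Bayes factor is $n^{-4/3+o_P(1)}$. Four components then surround one true component, at a distance of about $n^{-1/6}$. This is much larger than the distance $n^{-1/4}$ found for regular kernels.

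### 4.2 Example 2: Normal components

Condition (K1) holds for every $\eta$. The bound $|f_\phi|\le Cf^{3/4}$, valid for complex parameters near $(0,1)$, gives (K2). Elements of $\mathcal D_\phi$ are polynomial multiples of $f_\phi$, and comparing their rates of decay as $x\to+\infty$ gives (K3).

For $\gamma=1$, emptying the surplus components gives the familiar upper bound $(3k_0-1+s)/2$ on the learning coefficient. Theorem 3.2 shows that this bound is attained only for $s\le1$. For $s\ge2$ the exponent $e(s)$ is smaller than for $t$ components, so the evidence against surplus normal components accumulates more slowly.

### 4.3 Example 3: Logistic components

Conditions (K1) and (K2) are checked as for the normal. After a change of scale the characteristic function is $t/\sinh t$. For $t>0$, an element of $\mathcal D_\phi$ therefore has Fourier transform

$$\sum_{l\ \mathrm{odd}}t\,Q_\phi(t,lt)\,e^{(i\mu-l\sigma)t}$$

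for some polynomial $Q_\phi$. In a linear relation the terms with a common exponent must cancel, as is seen by letting $t\to\infty$.

Among the points with $Q_\phi\ne0$, take one with the least $\sigma$. For every large prime $l$ the polynomial $Q_\phi(t,lt)$ is non-zero. Its exponent arises from no other point, since $l\sigma=l'\sigma'$ with $\sigma'>\sigma$ forces $l$ to be the numerator of $\sigma'/\sigma$ in lowest terms. This proves (K3). The logistic kernel is regular, and so $\rho(s)=s\min(\gamma,1)/2$.

## 5 Discussion

### 5.1 Inference for $k$, and priors

Within our class of priors, the exponents depend only on $\gamma$. Other fixed hyperparameters, such as $\kappa$, affect the Bayes factor only through terms of size $n^{o_P(1)}$, although these may be large in small samples. The form of the components does affect the exponents. Logistic and $t$ densities can look very alike, and yet they fall in different classes.

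A common way of avoiding variable-dimension sampling is to fit a generous number of components with a small $\gamma$, and count those which are not emptied. For normal and $t$ components, Theorem 3.3 shows that $\gamma$ must be chosen with that number in mind. With 50 surplus components the critical value is $0.344$ for the $t$ and $0.3$ for the normal, compared with $1$ for a regular kernel.

Our results hold for fixed $s$ and do not identify logarithmic factors. Theorem 3.3 says nothing at $\gamma=e(s)/s$, and part (c) excludes ties. We do not cover improper hyperpriors, or hyperparameters computed from the range of the data, both of which Stephens (2000) uses. Nor do we cover misspecified kernels, for which the posterior of $k$ typically diverges (Cai *et al.*, 2021).

### 5.2 Extension to higher dimensions

We have not determined the exact exponents for multivariate data. However, the failure of emptying persists.

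**Proposition 5.1.** *Let the components be $m$-variate normal, or $m$-variate $t$ with fixed degrees of freedom, with unknown locations and scatter matrices. Let the data arise from a mixture of $k_0$ of them. Let the weights have a Dirichlet$(\gamma)$ prior, and let the remaining parameters independently have a fixed prior with positive continuous density.*

*There is a constant $C$, depending only on $m$ and $k_0$, such that for each fixed $s\ge1$*

$$Z_{k_0+s}\ge n^{-Cs^{m/(m+1)}}$$

*with probability tending to one. Given $k=k_0+s$ and $\tau>0$, the posterior probability that more than $Cs^{m/(m+1)}/(\gamma\tau)$ of the weights lie below $n^{-\tau}$ tends to zero in probability.*

*Proof.* See Section 6.8. □

## 6 Appendix: Proofs

Throughout, $c$ and $C$ are positive constants which may depend on the kernel, the prior, the true mixture and $k$. We put $B(\epsilon)=\{\theta:\|p_\theta-p_0\|_1\le\epsilon\}$.

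### 6.1 Reduction to prior probabilities

The first lemma is a standard testing argument (compare Ghosal *et al.*, 2000).

**Lemma 6.1.** *Let $E_n$ be non-random sets of parameters with $k$ components.*

*(a) If $\int(p_\theta-p_0)^2/p_0=o(1/n)$ uniformly on $E_n$, then $Z_k\ge\Pi(E_n)/2$ with probability tending to one.*

*(b) If $\epsilon=n^{-1/2+\delta}$ with $0<\delta<1/2$, then for every $M$*

$$\int_{E_n}\Lambda\,d\Pi=O_P\big\{\Pi(E_n\cap B(\epsilon))+n^{-M}\big\}.$$

*Proof.* In (a), $\mathrm E(\Lambda-1)^2\to0$ uniformly on $E_n$. Fubini's theorem and Markov's inequality give the claim.

For (b), since $\mathrm E\Lambda=1$, any set contributes $O_P$ of its prior probability. By (P) we may therefore restrict to parameters with $|\mu_i|+\sigma_i+1/\sigma_i\le\exp(n^\delta)$ for all $i$. We have $\|f_\phi-f_{\phi'}\|_1\le C\|\phi-\phi'\|/\min(\sigma,\sigma')$. So the remaining densities outside $B(\epsilon)$ contain an $\epsilon/8$-net in $L^1$ with $\exp\{O(n^\delta)\}$ elements.

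Reject $p_0$ if, for some element $p$ of the net, the empirical frequency of the set $\{p>p_0\}$ exceeds its $p_0$-probability by $\epsilon/4$. By Hoeffding's inequality both error probabilities are at most $\exp(-cn^{2\delta})$. On the event of acceptance, the integral of $\Lambda$ over these parameters thus has exponentially small mean. □

### 6.2 Separating the true components

Call a set or function *definable* if it can be described by polynomials and real analytic functions on compact boxes, using Boolean operations and projections. We need three facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

**(S1)** Each point in the closure of a bounded definable set is the value at $t=0$ of an arc which is analytic at $0$ and lies in the set for small $t>0$.

**(S2)** A positive definable function on $(0,t_0)$ exceeds some power of $t$ near $0$.

**(S3)** In a definable family of sets, the number of isolated points is bounded.

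Let $\mathcal W=L^2\{(1+|x|)^{1+\eta}dx\}$, so that $\mathcal H\subset\mathcal W\subset L^1$ continuously. Give $\Phi$ the group law $(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\sigma\sigma')$. Left multiplication corresponds to an affine change of $x$, which preserves $L^1$ norms and is bounded on $\mathcal W$. Hence $\phi\mapsto f_\phi\in\mathcal W$ is analytic on the whole of $\Phi$.

**Lemma 6.2.** *Let $Q\subset\Phi$ be a compact rectangle. Every linear combination $F$ of at most $k+k_0$ kernels with parameters in $Q$ satisfies $\|F\|_{\mathcal W}\le C_Q\|F\|_1$.*

*Proof.* Let $T:L^1\to L^2$ be convolution with a normal density. This map is bounded and injective. We may restrict the coefficients of $F$ to $[-1,1]$. Both $\|TF\|_2^2$ and $\|F\|^2_{\mathcal W}$ are analytic in the coefficients and parameters.

If their ratio were not bounded away from zero, then (S1), applied to the graph of the ratio, would give an analytic arc along which it tends to zero. Along this arc $F=t^jF_j+O(t^{j+1})$ for some $j$, with $F_j\ne0$. The ratio then tends to $\|TF_j\|_2^2/\|F_j\|_{\mathcal W}^2>0$, a contradiction. □

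**Lemma 6.3.** *Let $U$ be a compact neighbourhood of $(0,1)$ for which the sets $\phi_a^0U$ are disjoint, and put $I_a=\{i:\phi_i\in\phi^0_aU\}$. There is an $N$ such that every $\theta\in B(\epsilon)$ satisfies, for all $i$ and $a$,*

$$\pi_i\min\big\{1,\min_a\|\phi_i-\phi_a^0\|\big\}^N\le C\epsilon,\tag{9}$$

$$\Big|\sum_{i\in I_a}\pi_i-\pi_a^0\Big|\le C\epsilon,\qquad\Big\|\sum_{i\in I_a}\pi_i(f_{\phi_i}-f_{\phi_a^0})\Big\|_1\le C\epsilon.\tag{10}$$

*Proof.* First restrict all the $\phi_i$ to a compact rectangle $Q$, and allow any weights in $[0,1]^k$. Put $F=\sum\pi_if_{\phi_i}-p_0$. Let $g(v)$ be the infimum of $\|F\|_{\mathcal W}/\pi_1$, subject to $\pi_1>0$ and $\min_a\|\phi_1-\phi_a^0\|\ge v$.

Suppose that $g(v)=0$ for some $v>0$. By (S1) there is an analytic arc along which $\|F\|_{\mathcal W}=o(\pi_1)$. Let $\phi^*$ be the limit of $\phi_1$, which is not a true parameter. Let $j$ be the least order of vanishing among the weights of the components tending to $\phi^*$. The weights are non-negative. So the coefficient of $t^j$ in $F$ is a positive multiple of $f_{\phi^*}$, plus elements of spaces $\mathcal D_\phi$ with $\phi\neq\phi^*$. By (K3) it is non-zero, which contradicts $\|F\|_{\mathcal W}=o(\pi_1)$. Thus $g>0$, and (S2) and Lemma 6.2 give (9) on $Q$.

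Next we claim that, for some $Q$, the total weight outside $Q$ is at most $C\|p_\theta-p_0\|_1$. If not, take a sequence of counterexamples with $Q$ increasing to $\Phi$ and $C\to\infty$. Pass to a subsequence along which each $\phi_i$ either converges or leaves every compact set. Write $p_\theta-p_0=F'+F''$, where $F''$ consists of the escaping components and has mass $w$. Then $\|F'+F''\|_1=o(w)$.

By Lemma 6.2 the functions $F'/w$ are bounded in $\mathcal W$, and so are tight and uniformly integrable. The same is then true of $F''/w$. But $F''/w\ge f_{\phi_i}/k$ for some escaping $\phi_i$, and such kernels cannot be both tight and uniformly integrable. This proves the claim. Setting the weights outside $Q$ to zero now gives (9) in general.

Finally, put $F_a=\sum_{i\in I_a}\pi_if_{\phi_i}-\pi^0_af_{\phi_a^0}$. By (9) and Taylor's theorem, $F_a$ lies within $C\epsilon$ of a fixed finite-dimensional subspace of $\mathcal D_{\phi_a^0}$. Also $\|\sum_aF_a\|_1\le C\epsilon$. These subspaces are independent, so $\|F_a\|_1\le C\epsilon$ for each $a$. Integrating $F_a$ gives the first bound in (10), and the second follows. □

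### 6.3 Local coordinates

We may take an exceptional kernel to be in standard form. Use coordinates $y=(\mu,\sigma-1)$, or $y=(\mu,\sigma^2-1)$ for the normal, and write $f_y$ for $f_\phi$. Define real differential operators $L_l$, with *degrees* $d_l$, as follows.

- Student type: $L_{2j-1}+iL_{2j}=\partial_z^j$, where now $z=y_1+iy_2$. The degrees are $1,1,2,2,3,3,\dots$
- Normal: $L_j=\partial_1^j$. The degrees are $1,2,3,\dots$

For a regular kernel put $d_1=d_2=1$. Let $A=d_1+d_2$, and note that $d_3=A\le d_4$ in both exceptional cases. Put $|y|=\max(|y_1|,|y_2|^{1/d_2})$ and $U_R=\{|y|\le R\}$, a rectangle of area $4R^A$. The *order* of a derivative $\partial^\beta$ is $|\beta|=\beta_1+d_2\beta_2$.

For a solution of (4), every derivative of order $j$ is a multiple of $L_j$. For a solution of (5), every mixed derivative in $z$ and $\bar z$ of order $j$ is a combination, with smooth coefficients, of derivatives of orders $1,\dots,j-1$. Taylor's theorem in $\mathcal H$ therefore gives, for fixed $J$,

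$$f_y=f+\sum_{d_l<J}p_l(y)\,L_lf+O(|y|^J),\qquad p_l(y)=P_l(y)+O(|y|^{d_l+1}),\tag{11}$$

where the $p_l$ are polynomials. In the Student case, $P_{2j-1}$ and $P_{2j}$ are non-zero multiples of the real and imaginary parts of $z^j$. In the normal case, $P_j$ is the coefficient of $t^j$ in $\exp(ty_1+t^2y_2/2)$.

Fix $s\ge1$ and put $D=2s+4$. For an exceptional kernel define

$$q(\epsilon,r)=\prod_{l\ge3,\ d_l\le D}\min(1,\epsilon r^{-d_l}),\qquad \mathcal E(v)=Asv+\sum_{l\ge3,\ d_l\le D}(1-vd_l)_+.$$

Then $r^{As}q(\epsilon,r)=\epsilon^{\mathcal E(v)}$ when $r=\epsilon^v$. The function $\mathcal E$ is convex and piecewise linear. Its corners are at $v=1/J$ for $A\le J\le D$, where it equals the expression in (6). All minimisers in (6) are less than $D$, so

$$\min_{v\ge0}\mathcal E(v)=e(s).\tag{12}$$

### 6.4 The lower bound

**Lemma 6.4.** *For $k=k_0+s$ and small $\epsilon$,*

$$\Pi\Big\{\int(p_\theta-p_0)^2/p_0\le C\epsilon^2\Big\}\ge c\,\epsilon^{3k_0-1+2\rho(s)}.$$

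*Proof.* Since $p_0\ge\pi_a^0f_{\phi^0_a}$, we may estimate the error near each true component in $\mathcal H$, after an affine change of variable.

Place $k_0$ components, and their weights, within $O(\epsilon)$ of the truth. Give the others weights below $\epsilon$ and parameters in a small fixed neighbourhood of $\phi_1^0$. This event has probability at least $c\epsilon^{3k_0-1+\gamma s}$.

Alternatively, for $s\ge1$, let $s+1$ components replace the first true one. Pinning the other $k_0-1$ components and the $k_0$ total weights costs a factor $\epsilon^{3(k_0-1)}$. It remains to find a set of measure $c\epsilon^{2+e(s)}$ of positions $y_0,\dots,y_s$ and relative weights $w_0,\dots,w_s$, bounded away from zero, on which $\|\sum w_if_{y_i}-f\|_{\mathcal H}\le C\epsilon$.

For a regular kernel, take $|y_i|\le C\epsilon^{1/2}$ and $|\sum w_iy_i|\le\epsilon$.

Otherwise let $J$ be a minimiser in (6), put $r=\epsilon^{1/J}$, and write $y_i=(rY_{i1},r^{d_2}Y_{i2})$. The map

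$$\Psi_r(w,Y)=\Big(r^{-d_l}\sum_iw_ip_l(y_i)\Big)_{d_l<J}$$

extends smoothly to $r=0$, where its entries are $\sum_iw_iP_l(Y_i)$. The map $\Psi_0$ has a zero, with positive weights, at which its derivative is surjective:

- In the Student case, take equal weights at the $(s+1)$th roots of unity. Here $J\le s+1$, and the complex derivative in the positions is a Vandermonde matrix with rescaled rows.
- In the normal case, take $Y_i=(\zeta_i,-1)$, where $(w_i,\zeta_i)$ is the $(s+1)$-point Gauss rule for $\mathcal N(0,1)$. The $P_j(\cdot,-1)$ are multiples of the Hermite polynomials, and the rule is exact up to degree $2s+1\ge J-1$. Surjectivity follows from the confluent Vandermonde determinant. (For this use of Gauss rules compare Wu and Yang, 2020.)

By the implicit function theorem, the inequalities $|\Psi_{r,l}|\le\epsilon r^{-d_l}$ hold near this zero on a set of measure at least $c\prod_{d_l<J}\epsilon r^{-d_l}$. On this set (11) gives the required bound. In the original coordinates its measure is at least

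$$c\,r^{A(s+1)}\prod_{d_l<J}\epsilon r^{-d_l}=c\,\epsilon^2r^{As}q(\epsilon,r)=c\,\epsilon^{2+e(s)}.\qquad\square$$

### 6.5 An oscillatory integral

In this subsection the kernel is exceptional. We choose a finite-dimensional normed space $\mathcal V$ of functions $u(y)=\ell(f_y)$, where $\ell$ is a continuous linear functional on $\mathcal W$, such that

$$u\mapsto\big(L_lu(y)\big)_{d_l\le D}\tag{13}$$

is an isomorphism at $y=0$.

For the normal kernel take the span of $P_1,\dots,P_D$. These are expectations of polynomials in $x$, which are continuous functionals if $\eta$ is taken large. For the Student kernel, (8) shows that $\partial_z^jf_y/f_y$ is a polynomial of exact degree $j$ in $1/\{x-(\mu+i\sigma)\}$. Comparing poles shows that the $L_lf$ are linearly independent, so a suitable $\mathcal V$ exists.

Every $u\in\mathcal V$ solves (4) or (5). Choose a small $R_0$ such that (13) has a uniformly bounded inverse on $U_{10R_0}$. On that set, $|\partial^\beta u|\le C_\beta\|u\|$ for every $\beta$.

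Fix $K\ge2$ and $R\le R_0$. Say that $u$ is *$r$-flat* at $y$ if

$$|\partial^\beta u(y)|\le Kr^{-|\beta|}\qquad(1\le|\beta|\le D).$$

In that case $\|u\|\le CKr^{-D}$. By Taylor's theorem the same bounds then hold, with $CK$ in place of $K$, at all points within distance $r$ of $y$.

A *cut-off* is a smooth function $\psi$ with values in $[0,1]$ and support in $U_{5R}$, such that $|\partial^\beta\psi|\le C_\beta R^{-|\beta|}$. Let $r(u)$ be the largest $r\le R$ for which $u$ is $r$-flat at some point of the support of $\psi$. Note that $r(u)\ge\min(R,c/\|u\|)$, and that $r(\lambda u)$ is non-increasing in $|\lambda|$.

**Lemma 6.5.** *For every $M$, the integral $\chi(u)=\int e^{iu}\psi\,dy$ satisfies*

$$|\chi(u)|\le CK^Cr(u)^A+C_MK^{-M}.$$

*Proof.* With $j_0=2(D+1)!$, define

$$H(y)=\Big\{R^{-j_0}+\|u\|^{j_0/(D+1)}+\sum_{A\le|\beta|\le D}(\partial^\beta u)^{j_0/|\beta|}\Big\}^{1/j_0},\qquad G=(H^{-d_1}\partial_1u,\ H^{-d_2}\partial_2u).$$

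We have $|\partial^\beta u|\le C_\beta H^{|\beta|}$ for all $|\beta|\ge A$. Using (4) for $\partial_1^2u$ in the normal case, it follows that

$$|\partial^\beta H|\le C_\beta H^{1+|\beta|},\qquad\|\partial^\beta G\|\le C_\beta(1+\|G\|)H^{|\beta|}.$$

Split the integral, using a smooth function of $G/K$, into a part where $\|G\|\le K/2$ and a part where $\|G\|\ge K/4$. On the second part the vector field

$$X=\|G\|^{-2}(G_1H^{-d_1}\partial_1+G_2H^{-d_2}\partial_2)$$

satisfies $Xu=1$. The derivatives of the amplitude are bounded by $C_\beta H^{|\beta|}$, and each integration by parts along $X$ multiplies these bounds by $O(1/K)$. So this part is at most $C_MK^{-M}$.

It remains to bound the area of $S=\{y\in\operatorname{supp}\psi:\|G\|\le K/2\}$. At each point of $S$ the function $u$ is $1/H$-flat, so $H\ge1/r(u)$ there.

Let $C_0$ be a large constant. If $H\le C_0K/R$ somewhere on $S$, then the trivial bound $CR^A$ is at most $CK^Ar(u)^A$. Otherwise $H>C_0K/R$ throughout $S$. Since $\|u\|\le CKH^D$ on $S$, the first two terms defining $H$ are then small. Hence at each point of $S$ some derivative with $A\le|\beta|\le D$ has size at least $cH^{|\beta|}$. Consider the part $S_h$ of $S$ on which $h\le H<2h$.

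*Student case.* Mixed derivatives of order $j$ are $O(KH^{j-1})=O(H^j/C_0)$. So at each point $|\partial_z^ju|\ge cH^j$ for some $2\le j\le D$. At such points the map $\Theta=\partial_z^{j-1}u$ has Jacobian

$$|\partial_z\Theta|^2-|\partial_{\bar z}\Theta|^2\ge ch^{2j},$$

and its values lie in a disc of area $CK^2h^{2j-2}$.

*Normal case.* Put $\alpha_j=H^{-j}\partial_1^ju$. Then $|\alpha_j|\le K$, $\alpha_{D+1}=0$ and $\max_{j\ge3}|\alpha_j|\ge c$. Suppose that $|\alpha_j^2-\alpha_{j-1}\alpha_{j+1}|\le t\le1$ for all $3\le j\le D$. Downward induction gives $|\alpha_j|\le2Kt^{2^{-D}}$ for these $j$. So at each point one of these expressions is at least $cK^{-C}$. For that $j$, the map $\Theta=(\partial_1^{j-2}u,\partial_1^{j-1}u)$ has Jacobian of modulus at least $cK^{-C}h^{2j}$. Its values lie in a rectangle of area $CK^2h^{2j-3}$.

In both cases (S3) bounds the number of non-singular preimages of any point under $\Theta$, uniformly in $u$. The area formula therefore gives $|S_h|\le CK^Ch^{-A}$. Summing over dyadic $h\ge1/\{2r(u)\}$ completes the proof. □

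### 6.6 The upper bound for one cluster

From now on $K=\epsilon^{-\delta}$, where $\delta>0$ is arbitrarily small. We write $X\lesssim Y$ if $X\le C_\delta K^CY$, with an exponent $C$ which does not depend on $\delta$. Powers of $\log(1/\epsilon)$ are absorbed in this notation.

Fix positive weights $\pi_0,\dots,\pi_s$ with sum $W\le1$. Suppose that $\pi_0$ is the largest and is bounded away from zero. Put $\epsilon_i=\min(1,\epsilon/\pi_i)$ and

$$S=\Big\{(y_0,\dots,y_s)\in U_{R_0}^{s+1}:\ \Big\|\sum_i\pi_i(f_{y_i}-f)\Big\|_1\le\epsilon\Big\}.$$

**Proposition 6.6.** *Let $R_0$ be small enough.*

*(a) We have $|S|\lesssim\epsilon^2\prod_{i=1}^s\epsilon_i^{e(s)/s}$, the product being empty if $s=0$.*

*(b) Suppose that $s\ge1$, that the minimiser $J$ is unique, and that all $\pi_i\ge1/K$. For each small $\tau>0$ there is a $c>0$ such that, for all small $\delta$, the following holds. The part of $S$ where $\max_i|y_i|$ lies in $[0,\epsilon^{1/J+\tau}]\cup[\epsilon^{1/J-\tau},\epsilon^\tau]$ has measure $\lesssim\epsilon^{2+e(s)+c}$.*

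*Proof.* For $s=0$ the first derivatives are independent, so $|S|\le C\epsilon^2$.

For a regular kernel, Proposition 3.1 and Taylor's theorem give

$$\Big\|\sum\pi_i(f_{y_i}-f)\Big\|_1\ge c\Big(\Big|\sum\pi_iy_i\Big|+\sum\pi_i|y_i|^2\Big).$$

Thus $|y_i|^2\le C\epsilon_i$, and given the other points $y_0$ lies in a set of area $C\epsilon^2$. Both statements follow. Assume from now on that the kernel is exceptional and $s\ge1$.

*Step 1: Randomising the true component.* Let $S_R=S\cap U_R^{s+1}$, where $\epsilon\le R\le R_0$. Left multiplication by a point $y_*\in U_R$ maps $U_R$ into $U_{4R}$, with Jacobian bounded above and below, and preserves $L^1$ norms. Hence $R^A|S_R|$ is at most a constant times the measure of the set of $(y_*,y_0,\dots,y_s)\in U_{4R}^{s+2}$ for which $\|\sum\pi_if_{y_i}-Wf_{y_*}\|_1\le\epsilon$. By Lemma 6.2, on this set

$$\Big|\sum\pi_iu(y_i)-Wu(y_*)\Big|\le C\epsilon\|u\|\qquad(u\in\mathcal V).$$

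Take a cut-off equal to one on $U_{4R}$, with support $U_{5R}$. Majorise the indicator of a ball in the dual of $\mathcal V$ by a non-negative function whose Fourier transform is bounded and supported in the unit ball of $\mathcal V$. With $u$ uniformly distributed on that ball, this gives Esseen's bound

$$|S_R|\le CR^{-A}\,\mathrm E\Big\{|\chi(Wu/\epsilon)|\prod_{i=0}^s|\chi(\pi_iu/\epsilon)|\Big\}.$$

Write $r_t=r(u/t)$. This is non-decreasing in $t$, and is at least $c\epsilon$ for $t\ge\epsilon$. Lemma 6.5, with $M$ large, now gives

$$|S_R|\lesssim R^{-A}\,\mathrm E\Big\{r_{\epsilon_0}^{2A}\prod_{i=1}^sr_{\epsilon_i}^A\Big\}.\tag{14}$$

When $\pi_i<\epsilon$ we have used the trivial bound $|\chi|\le CR^A\le Cr_1^A$.

*Step 2: One flat point.* Let $\epsilon\le t\le1$ and $c\epsilon\le r\le R$. Cover $U_{5R}$ by a grid of $O((R/r)^A)$ points, with spacings $r$ and $r^{d_2}$. If $r_t\ge r$, then at some grid point $y$ we have $|L_lu(y)|\le CKtr^{-d_l}$ for all $d_l\le D$. Using (13) as coordinates for $u$,

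$$\Pr(r_t\ge r)\lesssim(R/r)^A\prod_{d_l\le D}\min(1,tr^{-d_l})\le R^At^2r^{-2A}q(t,r).\tag{15}$$

Since $d_3=A$, we have $r^Aq(t,r)\le t$. Summing over dyadic $r$ gives

$$\mathrm E\,r_t^{3A}\lesssim R^At^3.\tag{16}$$

*Step 3: Two flat points.* Let $\epsilon\le t\le t'\le1$ and $c\epsilon\le r\le r'\le R$, with $(r')^{d_4}\ge t'$. We show that

$$\Pr(r_t\ge r,\ r_{t'}\ge r')\lesssim R^At^2r^{-2A}q(t',r').\tag{17}$$

Fix a point $y$ of the grid at scale $r$ and a point $y'$ of the grid at scale $r'$. Use the numbers $c_l=L_lu(y')$ as coordinates on $\mathcal V$. Flatness at $y'$ confines $c_l$ to an interval of length $CK\lambda_l$, where $\lambda_l=\min\{1,t'(r')^{-d_l}\}$. By the assumption on $r'$,

$$\lambda_3\lambda_4=\lambda_1\lambda_2(r')^{-d_4}.$$

Flatness at $y$ confines the pair $(L_1u(y),L_2u(y))$ to a rectangle of area $CK^2t^2r^{-A}$.

This pair is linear in the $c_l$. Its determinant with respect to $(c_1,c_2)$ is at least $1/2$ if $R_0$ is small. Its determinant with respect to $(c_3,c_4)$ has modulus at least $c|y-y'|^{d_4}$, for the following reasons.

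- In the Student case, suppose that only $c_3$ and $c_4$ are non-zero. Then (5) gives $\partial_z\partial_{\bar z}u(y')=0$. So $\partial_zu(y)=(c_3+ic_4)(z-z')$, with an error $O(\|u\|\,|z-z'|^2)$.
- In the normal case $u=\sum c_lP_l(Y)$ up to a constant, where $Y=y-y'$. The determinant is $P_2^2-P_1P_3=Y_1^4/12+Y_2^2/4$.

Integrate first over whichever pair of coordinates gives the better bound. Since $\prod_{l\ge3}\lambda_l=q(t',r')$, the probability for this choice of grid points is

$$\lesssim q(t',r')\,t^2r^{-A}\min\{1,(r'/|y-y'|)^{d_4}\}.$$

As $d_4\ge A$, the minimum sums over $y$ to $O\{(r'/r)^A\log(1/\epsilon)\}$. There are $O((R/r')^A)$ choices of $y'$, and (17) follows.

*Step 4: Proof of (a).* For $\epsilon\le t\le t'\le1$ we claim that

$$\mathrm E\big(r_t^{2A}r_{t'}^{As}\big)\lesssim R^At^2(t')^{e(s)}.\tag{18}$$

Round $r_t\le r_{t'}$ down to dyadic values $r\le r'$. The terms with $(r')^{d_4}\ge t'$ satisfy the bound, by (17) and (12). On the remaining event $r_{t'}\le2(t')^{1/d_4}$. By Hölder's inequality and (16), its contribution is at most

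$$C(t')^{A(s-1)/d_4}\big(\mathrm Er_t^{3A}\big)^{2/3}\big(\mathrm Er_{t'}^{3A}\big)^{1/3}\lesssim R^At^2(t')^{1+A(s-1)/d_4}.$$

The last exponent equals $\mathcal E(1/d_4)\ge e(s)$, which proves (18).

Now take $R=R_0$. By Hölder's inequality, the expectation in (14) is at most $\prod_{i=1}^s\{\mathrm E(r_{\epsilon_0}^{2A}r_{\epsilon_i}^{As})\}^{1/s}$. Since $\epsilon_0\le\epsilon_i$ and $\epsilon_0\le C\epsilon$, (18) gives (a).

*Step 5: Proof of (b).* Put $t=K\epsilon$, so that every $\epsilon_i\le t$. Then (14) gives $|S_R|\lesssim R^{-A}\mathrm E\,r_t^{A(s+2)}$. By (15), the dyadic range $r_t\asymp\epsilon^v$ contributes $\lesssim\epsilon^{2+\mathcal E(v)}$ to this bound. Since $J$ is unique,

$$\mathcal E(v)\ge e(s)+c|v-1/J|.\tag{19}$$

Taking $R=\epsilon^{1/J+\tau}$, and recalling that $r_t\le R$, deals with the first interval in (b).

For the second interval, fix a dyadic $R$ with $\epsilon^{1/J-\tau}\le R\le2\epsilon^\tau$. Consider the configurations in $S_R$ for which a specified point lies outside $U_{R/2}$. Repeat Step 1 with $y_*\in U_{R/20}$. The specified point is mapped outside $U_{R/4}$. For it and for $y_*$ we may therefore use two cut-offs whose supports are at least $R/10$ apart. Let $\tilde r\le r_t$ be the smaller of the two corresponding flat radii of $u/t$. The measure of these configurations is

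$$\lesssim R^{-A}\,\mathrm E\big(\tilde r^Ar_t^{A(s+1)}\big).$$

Choose $\tau'>0$ much smaller than $\tau$, and write $r_t=\epsilon^v$. The events $|v-1/J|>\tau'$ and $\tilde r<r_t\epsilon^{\tau'}$ each contribute $\lesssim\epsilon^{2+e(s)+c\tau'}$, by (15) and (19). Outside these events, $u/t$ is $r$-flat for $r=\epsilon^{1/J+2\tau'}$ at two points whose distance is comparable to $R$. Move the first to a neighbouring point $y$ of the grid at scale $r$.

Expand $(R^{d_1}\partial_1u,R^{d_2}\partial_2u)$ at the second point in a Taylor series about $y$. By flatness, its value is $\lesssim\epsilon(R/r)^{J-1}$. So is the contribution of the derivatives of order less than $J$, and of the mixed derivatives of order $J$ in the Student case. Derivatives of order greater than $J$ contribute $O(R^{J+1})$.

What remains has size at least $cR^J\max_{d_l=J}|L_lu(y)|$. In the Student case this holds because the derivative of $z^J$ vanishes only at zero. In the normal case it holds because $P_{J-1}$ and $P_{J-2}$ have no common zero except the origin, by the recurrence $jP_j=y_1P_{j-1}+y_2P_{j-2}$. Hence, for $d_l=J$,

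$$|L_lu(y)|\lesssim\epsilon r^{1-J}/R+R\lesssim\epsilon^{\tau-C\tau'}.$$

As in Step 2, the probability of this last case is $\lesssim\epsilon^{\tau-C\tau'}(R/r)^A\prod_{d_l<J}\epsilon r^{-d_l}$. Its contribution is thus $\lesssim\epsilon^{2+e(s)+\tau-C\tau'}$. Fixing $\tau'$ small, and summing over $R$ and the specified point, proves (b). □

### 6.7 Proof of Theorems 3.2 and 3.3

Apply Lemma 6.3 with $U=U_{R_0}$, taking $R_0$ small enough for every cluster size up to $s+1$. For small $\epsilon$ and $\theta\in B(\epsilon)$, each $I_a$ is non-empty, and its heaviest member has weight bounded away from zero. Call this member the *anchor*, and call the other $s$ components *surplus*. There are finitely many ways to assign these roles, and we fix one. Put $s_a=|I_a|-1$.

We now collect the constraints on $\theta$.

- Given the surplus weights, (10) confines the anchor weights to a set of $(k_0-1)$-dimensional volume $C\epsilon^{k_0-1}$.
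- By (9), components outside all the $I_a$ have weights at most $C\epsilon$. We integrate out their parameters.
- By (P), the parameters of the other components have a bounded joint density on the sets $\phi_a^0U$. By (10), Proposition 6.6(a) applies to each cluster, with $C\epsilon$ in place of $\epsilon$.

Let $\gamma_c=e(s)/s$. By concavity, $e(s_a)/s_a\ge\gamma_c$ whenever $s_a\ge1$. So for any set $E$ of surplus weights, the corresponding part of $B(\epsilon)$ has prior probability

$$\lesssim\epsilon^{3k_0-1}\int_E\ \prod_{i=1}^s\min(1,\epsilon/\pi_i)^{\gamma_c}\,\pi_i^{\gamma-1}\,d\pi_i.\tag{20}$$

For $s=0$ the integral is absent. Each one-dimensional integral over $[0,1]$ is $\lesssim\epsilon^{\min(\gamma,\gamma_c)}$. Hence $\Pi\{B(\epsilon)\}\lesssim\epsilon^\lambda$, where $\lambda=3k_0-1+2\rho(s)$.

This bound and Lemma 6.1(b) give the upper bound in (7). Lemma 6.4 with $\epsilon=n^{-1/2}/\log n$, together with Lemma 6.1(a), gives the lower bound. If $k<k_0$, then (10) shows that $B(\epsilon)$ is empty for small $\epsilon$, so $Z_k=O_P(n^{-M})$ for every $M$. This proves Theorem 3.2.

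For Theorem 3.3 we read each conclusion with $n=\epsilon^{-2}$. It suffices to show that the part of $B(\epsilon)$ where the conclusion fails has prior probability $O(\epsilon^{\lambda+c})$ for some $c>0$. We may then apply Lemma 6.1(b), with $\delta$ small, and divide by (7).

If $\gamma<\gamma_c$, restricting one integral in (20) to the complement of $[\epsilon^{1+\tau},\epsilon^{1-\tau}]$ gains a positive power of $\epsilon$. This gives (a).

If $\gamma>\gamma_c$, restricting one integral to $[0,\epsilon^\tau]$ gains a positive power of $\epsilon$, which gives the first part of (b). Suppose also that $e(s)<s$. Then $s\ge2$, and $e(s-1)/(s-1)>\gamma_c$, since otherwise the concave function $e$ would be linear on $[0,s]$. If no $s_a$ equals $s$, we may replace $\gamma_c$ in (20) by this larger number, and again gain a power of $\epsilon$. This gives the second part of (b).

For (c), we may take $\tau$ small, and by (b) we may assume that all weights exceed $1/K$. By (9), every component then lies within distance $\epsilon^\tau$ of a true one. For an exceptional kernel with $J$ unique, either $s=1$ or $e(s)<s$, so we may assume that the surplus lies in a single cluster. A cluster with only one member has $\|y\|\le C\epsilon$, and so cannot make $\Delta$ too large.

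Thus, for every kernel, failure of (c) places some cluster with $s_a\ge1$ in the set described in Proposition 6.6(b). Use that bound for this cluster, and Proposition 6.6(a) for the others. The resulting probability is $\lesssim\epsilon^{\lambda+c}$, with $c$ independent of $\delta$. Taking $\delta$ small completes the proof. □

### 6.8 Proof of Proposition 5.1

We repeat the construction of Lemma 6.4. Both families are analytic in $L^2(dx/f)$, by the bounds used in Section 4. For each $J$ we need an expansion of the form (11) with $N\le CJ^m$ terms. We also need a probability distribution under which the leading parts $P_1,\dots,P_N$ have mean zero and are linearly independent.

For the normal kernel put $y=(\mu,\Sigma-I)$, and give the entries of $\Sigma-I$ degree two. The $P_l$ are the coefficients of degrees $1,\dots,J-1$ in $\exp(t^Ty_1+t^Ty_2t/2)$. Under $y_1\sim\mathcal N(0,I)$ and $y_2=-I$ they are multiples of Hermite polynomials, as required.

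For the $t$ kernel, $f\propto(1+\|x\|^2)^{-(\nu+m)/2}$. Put $y=(\mu,\Sigma^{1/2}-I)$, with the Frobenius inner product on symmetric matrices. At $y=0$ the Laplacian of $f_y$ is $\sum_{i,j}\partial_{x_i}\partial_{x_j}(a_{ij}f)$, where

$$a_{ij}=(1+\tfrac12\|x\|^2)\delta_{ij}+\tfrac12x_ix_j.$$

Direct calculation gives $\sum_j\partial_{x_j}(a_{ij}f)=\{(m+3)/2-\nu-m\}x_if$. So this Laplacian is a multiple of the derivative with respect to overall scale. By affine equivariance, $f_y$ satisfies near $0$ an elliptic equation with smooth coefficients and no zeroth-order term.

The derivatives of order less than $J$ at $0$ are polynomials of degree at most $2J$ multiplied by $f/(1+\|x\|^2)^J$. They therefore span a space of dimension $N\le CJ^m$. Consider the Taylor polynomials, of order less than $J$, of the functions $\ell(f_y-f)$, where $\ell$ is a continuous linear functional. Choose a basis $p_l$ of this space whose lowest-order parts $P_l$ are linearly independent. Each $P_l$ is harmonic and homogeneous of positive degree, and so has mean zero under the standard normal distribution.

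In both cases the origin is interior to the convex hull of the vectors $(P_l(Y))_{l\le N}$. By Steinitz's theorem it is interior to the convex hull of at most $2N$ of them. So if $s+1\ge2N$, the map $\Psi_0$ has a zero with positive weights at which its derivative in the weights is surjective. The argument of Lemma 6.4 then gives a set of measure at least $c\epsilon^{A(s+1)/J+N}$, where $A$ is the sum of the degrees of the coordinates.

Take $J=\lceil s^{1/(m+1)}\rceil$, which is permitted once $s$ exceeds a constant depending on $m$. For smaller $s$, split one true component into equal parts and fix all the parameters to within $\epsilon$. Lemma 6.1(a) gives the bound on $Z_{k_0+s}$.

Finally, the prior probability that at least $j$ weights lie below $n^{-\tau}$ is $O(n^{-\gamma\tau j})$. The last statement follows from Markov's inequality, since $\mathrm E\Lambda=1$. □
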